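\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }

\title{Sharp sampling thresholds for the classical estimators\\ of a CKLS elasticity above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The well-known estimate $k\approx3/2$ of the CKLS elasticity comes from a GMM estimator built on moments that do not exist when $k>1$. We study this estimator for a stationary CKLS process with any $k>1$, observed with bounded mesh $\Delta$ over a horizon $T=n\Delta\to\infty$. It is consistent if and only if $\Delta T^{2k-2}\to0$, which for $k=3/2$ means $n\Delta^2\to0$. Below this threshold its error has exact order $(\Delta T^{2k-2})^{1/2}$, which increases with the horizon. The limit is mixed normal, and the $t$-ratio is asymptotically standard normal. When $\Delta T^{2k-2}\to\infty$, the estimator asymptotically underestimates $k$ by at least $1/2$, and we compute its probability limit if $\Delta\to0$ or $5/4<k<2$. At any fixed mesh, however small, it converges to $1$ for all $k\in[3/2,2)$, and to the CIR value $1/2$ for $k=4/3$. For $\Delta\to0$ we also find the exact consistency condition and the probability limit of the Gaussian quasi-likelihood estimator on a compact parameter interval. When that estimator fails, it errs upward.
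\end{abstract}

\section{Introduction}
Chan, Karolyi, Longstaff and Sanders (CKLS) \cite{ckls} compared the classical short-rate models by embedding them in one family, in which a single exponent measures how strongly volatility reacts to the level of the rate.
\begin{definition}
Let $W$ be a standard Wiener process. The CKLS process solves
\begin{equation}\label{ckls}
d\lambda_t=(a-b\lambda_t)\,dt+\sigma\lambda_t^k\,dW_t,\qquad\lambda_0>0,
\end{equation}
where $a>0$, $b\in\mathbb R$ and $\sigma>0$. The exponent $k$ is the elasticity. The Cox--Ingersoll--Ross (CIR) model has $k=\frac12$.
\end{definition}
\noindent Their main empirical finding was $k\approx\frac32$. It was produced by the following generalized method of moments (GMM) estimator.
\begin{definition}\label{gmm}
Write $x_i=\lambda_{i\Delta}$ for $0\le i\le n$. The GMM estimator $(\hat c,\hat\rho,\hat\sigma,\hat k_n)$ solves
\begin{equation}\label{moments}
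\sum_{i=1}^n\varepsilon_i\,x_{i-1}^p=0,\qquad
\sum_{i=1}^n\big(\varepsilon_i^2-\hat\sigma^2\Delta\,x_{i-1}^{2\hat k_n}\big)x_{i-1}^p=0,\qquad p=0,1,
\end{equation}
where $\varepsilon_i=x_i-\hat c-\hat\rho\,x_{i-1}$.
\end{definition}
\noindent For $k>1$ the process \eqref{ckls} has a stationary density that decays like $x^{-2k}$. Hence $\lambda_t^{2k}$ is not integrable, and the usual theory of GMM does not apply to \eqref{moments}. This leaves a basic question: does the estimator recover the elasticity in the range where it placed it? The earlier work falls into two groups.

\medskip\noindent(i) \textbf{Regarding models with finite moments.} Kessler \cite{kessler} and S{\o}rensen \cite{sorensen} give general high-frequency theories of Gaussian contrasts and estimating functions. The latter includes estimators of the type \eqref{moments}, but assumes Lipschitz coefficients and moments of all orders. Mishura, Ralchenko and Dehtiar \cite{mrd} treat continuous observation of \eqref{ckls} with $\frac12<k<1$. Our starting point is the paper of Ning and Shimizu \cite{ns}. They propose a moment-type estimator of $k\in[\frac12,1)$ under the condition $n\Delta^2\to0$, using a power transformation and a change of measure that lead to a CIR process. Their later papers on small-noise elasticity estimation \cite{ns2} and on drift parameters \cite{ns3} also assume $k<1$.

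\medskip\noindent(ii) \textbf{Regarding elasticity above one.} Broze, Scaillet and Zako\"{\i}an \cite{bsz} observe that the Euler scheme loses ergodicity when $k>1$, and question the use of GMM there. Conley, Hansen, Luttmer and Scheinkman \cite{chls} explain how volatility itself induces stationarity, and work with different moment conditions. Nowman \cite{nowman} replaces GMM by a Gaussian likelihood, and Bliss and Smith \cite{bs} re-examine the value $\frac32$ in the light of a structural break. Borkovec and Kl\"uppelberg \cite{bk} describe the extremes of the continuous path. Closest to our methods are Kim and Park \cite{kp}, who obtain limits of nonintegrable functionals of diffusions through Brownian local time, and Kim and Meddahi \cite{km}, who show that least-squares slopes for heavy-tailed volatility processes can have random limits. We know of no limit theorem for $\hat k_n$ when $k>1$.

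\medskip
We answer the question for every $k>1$, under stationarity and equidistant sampling with bounded mesh over a growing horizon $T$. The estimator is consistent exactly when $\Delta T^{2k-2}\to0$. At the value $k=\frac32$ reported in \cite{ckls}, the sampling condition of \cite{ns} is therefore necessary as well as sufficient. Beyond the threshold the error does not shrink with $\Delta$, as an ordinary discretization bias would. We also settle the consistency question for the Gaussian estimator when $\Delta\to0$.

\section{Assumptions, Main Results and Plan of the Proofs}
\subsection{Standing Assumptions}
Linearity of the true drift plays no role, so we allow a wider class than \eqref{ckls}.
\begin{assumption}[Model]\label{a1}
The process $\lambda$ is the stationary solution of
\[
d\lambda_t=\mu(\lambda_t)\,dt+\sigma\lambda_t^k\,dW_t ,
\]
where $k>1$, $\sigma>0$, and $\mu$ is Lipschitz on $[0,\infty)$ with $\mu(0)>0$. None of $\mu,\sigma,k$ is known.
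\end{assumption}
\noindent The invariant law $\pi$ has the density
\begin{equation}\label{density}
p_\infty(x)=C_*x^{-2k}e^{\psi(x)},\qquad\psi(x)=-\int_x^\infty\frac{2\mu(y)}{\sigma^2y^{2k}}\,dy,
\end{equation}
where $C_*$ is the normalizing constant. Standard properties of $\lambda$ are collected in Lemma~\ref{basic} in Appendix~\ref{app}.
\begin{assumption}[Sampling]\label{a2}
The mesh satisfies $0<\Delta=\Delta_n\le1$, and $T=n\Delta\to\infty$.
\end{assumption}
\noindent A constant mesh is allowed, and the bound $1$ is only a choice of time unit. Put
\begin{equation}\label{scales}
\alpha=2k-1,\quad u=\Delta^{-1/(2k-2)},\quad v=n^{1/\alpha},\quad
m=\frac Tu=\Big(\frac vu\Big)^\alpha,\quad h=\Delta T^{2k-2}=m^{2k-2}.
\end{equation}
\begin{remark}[Three heights]
The tail index of $\pi$ is $\alpha$. The continuous path reaches heights of order $T$, whereas $n$ independent draws from $\pi$ reach heights of order $v$. At height $u$, the process changes by its own size within one sampling interval. So $m\to0$ says that the grid resolves every excursion, and $m\to\infty$ says that many excursions are too fast for it.
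\end{remark}

\subsection{Main Result: Asymptotic Behavior of the GMM Estimator}
Sums run over $1\le i\le n$ unless stated otherwise. Define
\[
S(q)=\sum x_{i-1}^q,\qquad Q(p)=\sum x_{i-1}^p\varepsilon_i^2,\qquad
R_n(\kappa)=\frac{S(2\kappa+1)}{S(2\kappa)},\qquad r_n=\frac{Q(1)}{Q(0)} .
\]
The pair $(\hat c,\hat\rho)$ is the least-squares fit, and eliminating $\hat\sigma$ from \eqref{moments} gives
\begin{equation}\label{equation}
R_n(\hat k_n)=r_n .
\end{equation}
Since $\log S$ is strictly convex, $R_n$ increases strictly from $\min x_{i-1}$ to $\max x_{i-1}$. For $n\ge3$, the number $r_n$ lies strictly between these values almost surely. Thus $\hat k_n\in\mathbb R$ exists and is unique. The sandwich standard error from the two variance equations is
\[
\mathrm{se}_n=\frac{\Big[\sum(x_{i-1}-r_n)^2\big(\varepsilon_i^2-\hat\sigma^2\Delta x_{i-1}^{2\hat k_n}\big)^2\Big]^{1/2}}
{2\hat\sigma^2\Delta\sum x_{i-1}^{2\hat k_n}(x_{i-1}-r_n)\log x_{i-1}} .
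\]

\begin{theorem}[Sharp threshold for consistency]\label{t1}
Under Assumptions~\ref{a1}--\ref{a2},
\[
\hat k_n\xrightarrow{p}k\quad\Longleftrightarrow\quad\Delta T^{2k-2}\to0 .
\]
Moreover, if $\liminf h>0$, then $\liminf\PP(\hat k_n<\kappa)>0$ for every $\kappa>k-\frac12$.
\end{theorem}

\begin{theorem}[Limit law below the threshold]\label{t2}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and $h\to0$. Let $(\ell_z)_{z\ge0}$ be a squared Bessel process of dimension $0$ started at $\ell_0=\sigma^2C_*$, and set
\[
\bar z=\frac{\int_0^\infty z\,\ell_z\,dz}{\int_0^\infty\ell_z\,dz},\qquad
\mathcal V=\frac{\sigma^2\int_0^\infty z^{2k}(z-\bar z)^2\ell_z\,dz}{2\big(\int_0^\infty(z-\bar z)(\log z)\,\ell_z\,dz\big)^2}\in(0,\infty).
\]
Then, with $Z$ standard normal and independent of $\ell$,
\[
\frac{\hat k_n-k}{\sqrt{\Delta T^{2k-2}}}\xrightarrow{d}\sqrt{\mathcal V}\,Z,
\qquad\frac{\hat k_n-k}{\mathrm{se}_n}\xrightarrow{d}\mathcal N(0,1).
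\]
\end{theorem}
\noindent The error exceeds $n^{-1/2}$ by the factor $T^{k-1/2}$. For a given mesh, its order increases with the length of the record.

\begin{theorem}[Probability limit above the threshold]\label{t3}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and $h\to\infty$. Define
\[
\chi(k)=\min\{1,\max(6-4k,\,2k-3)\},\qquad
k_n^*=k-\frac12-\frac{\chi(k)}2\,\frac{\log m}{\log n}.
\]
Then $\hat k_n\le k_n^*+o_p(1)$. If $\Delta\to0$, or if $\frac54<k<2$, then $\hat k_n=k_n^*+o_p(1)$.
\end{theorem}
\noindent The value $k_n^*$ depends on neither $\mu$ nor $\sigma$. For $\Delta=n^{-\omega}$ with $0<\omega<1$, the limit is $k$ when $\omega>\frac{2k-2}{2k-1}$, and it drops by exactly $\frac12$ as $\omega$ falls below this value. Table~\ref{tab} gives the case of a constant mesh.

\begin{table}[ht]
\centering
\caption{Asymptotic value of $\hat k_n$ at any fixed mesh}\label{tab}
\smallskip
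\begin{tabular}{lcccc}
\toprule
True elasticity & $1<k\le\frac54$ & $\frac54<k\le\frac32$ & $\frac32\le k<2$ & $k\ge2$\\
\midrule
GMM estimator & at most $k-1$ & $3k-\frac72$ & $1$ & at most $k-1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Result: Asymptotic Behavior of the Gaussian Estimator}
The Euler and Nowman \cite{nowman} quasi-likelihoods treat $x_i$, given $x_{i-1}$, as normal with mean $c+\rho x_{i-1}$ and variance proportional to $x_{i-1}^{2\kappa}$. Fix $\bar k>k$, and let $g_n$ be the geometric mean of $x_0,\dots,x_{n-1}$. After profiling out the scale, the Gaussian estimator $\tilde k_n$ is any measurable minimizer over $\kappa\in[0,\bar k]$ of
\begin{equation}\label{gauss}
\min_{c,\rho\in\mathbb R}\ \frac1T\sum(x_i-c-\rho x_{i-1})^2(x_{i-1}/g_n)^{-2\kappa}.
\end{equation}

\begin{theorem}[Gaussian estimator]\label{t4}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and $\Delta\to0$. Define
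\[
A_n=\begin{cases}n^{(3-2k)/(2k-1)},&k<\frac32,\\ \log n,&k=\frac32,\\ 1,&k>\frac32,\end{cases}
\qquad\quad\kappa_n=(k-1)\Big(1+\frac{\log A_n}{\log(1/\Delta)}\Big).
\]
Then $\tilde k_n=\min\{\bar k,\max(k,\kappa_n)\}+o_p(1)$. In particular, $\tilde k_n$ is consistent if and only if $\limsup\kappa_n\le k$.
\end{theorem}
\noindent For $k>\frac32$ the condition always holds. For $k<\frac32$ it reads
\[
\limsup\frac{\log n}{\log(1/\Delta)}\le\frac{2k-1}{(3-2k)(k-1)},
\]
and the right side is at least $6+4\sqrt2$. Hence $n\Delta^{11}\to0$ makes $\tilde k_n$ consistent for every $k>1$. No condition $n\Delta^q\to0$ with $q>1$ does this for $\hat k_n$.

\medskip\noindent\textit{Sketch of argument.}
Section~\ref{s3} bounds the transition law uniformly in the starting point. The bound shows that observations far above $u$ are isolated spikes, whose neighbors are of order $u$. If $h\to0$, the sums in \eqref{equation} are dominated by a few excursions of height $T$, each containing about $1/h$ observations. This gives Theorem~\ref{t2} (Section~\ref{s4}). Otherwise the spikes matter. The increment after a spike of height $x$ has size $x$, far below the nominal size $\sigma x^k\sqrt\Delta$, and this pulls $\hat k_n$ down (Section~\ref{s5}). The increment into a spike is far larger than its starting level predicts, and this pushes $\tilde k_n$ up (Section~\ref{s6}).

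\begin{remark}[Scope]
We do not identify a limit law when $h$ has a finite positive limit, and the outer columns of Table~\ref{tab} are only upper bounds. The results are asymptotic. Since $C_*$ can be very small, they do not show that any particular published estimate is wrong.
\end{remark}

\begin{remark}[Why no change of measure is used]
Diffusions with different invariant laws are mutually singular on an infinite horizon. Long-horizon limits therefore do not in general transfer between them, and we do not rely on the transfer argument of \cite{ns}. For instance, with the true $k\in(\frac12,1)$ plugged in, the statistic of \cite{ns} converges under the CKLS law to
\[
1-\frac{\sigma^2(1-k)^2\,\E\lambda_0^{2-2k}}{b\Var\lambda_0^{2-2k}}.
\]
By Laplace's method, this tends to $\frac12$ rather than $k$ as $\sigma\to0$. All our arguments take place under the original measure.
\end{remark}

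\section{A Uniform Tail Bound for the Transition Law}\label{s3}
We write $P_t$ for the semigroup, $\PP_x$ for the law started at $x$, and $\bar\pi(y)=\pi((y,\infty))$. The stationary mean is $\lambda_*<\infty$. Constants $C$ do not depend on $n$. For nonnegative random variables, $X_n\lesssim_pY_n$ means $X_n/Y_n=O_p(1)$, and $\asymp_p$ means that this holds in both directions.

\subsection{Upward and Downward Moves}
\begin{proposition}\label{tail}
Let $\gamma=\alpha/(\alpha-1)>1$. There is a constant $C$ such that, for all $t,x>0$:
\begin{enumerate}[(i)]
\item $\|P_t(x,\cdot)-\pi\|_{TV}\le Ce^{-t/C}$;
\item $P_tf(x)\le(1+Ct^{-\gamma})\,\pi(f)$ for every nondecreasing $f\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\step{Step 1 (Hitting times).}
Let $\tau_z$ be the hitting time of $z$. Since $\psi$ is bounded on $[1,\infty)$,
\begin{equation}\label{hit}
\E_x\tau_z=\int_z^xe^{-\psi(y)}\int_y^\infty\frac{2e^{\psi(w)}}{\sigma^2w^{2k}}\,dw\,dy\le Cz^{1-\alpha},\qquad x\ge z\ge1 .
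\end{equation}
For $x<1$, the formula for $\E_x\tau_1$ has outer integral over $(x,1)$ and inner integral over $(0,y)$. Near zero, $2/(\sigma^2w^{2k})=\psi'(w)/\mu(w)\le C\psi'(w)$, so the inner integral is at most $Ce^{\psi(y)}$. Thus $\sup_{x>0}\E_x\tau_1<\infty$.

\step{Step 2 (Proof of (i)).}
By the strong Markov property,
\[
\|P_t(x,\cdot)-\pi\|_{TV}\le\PP_x(\tau_1>t/2)+\sup_{s\ge t/2}\|P_s(1,\cdot)-\pi\|_{TV}.
\]
This tends to zero uniformly in $x$. Since $\sup_{x,x'}\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}$ is submultiplicative in $t$, the decay is exponential.

\step{Step 3 (Proof of (ii)).}
It suffices to take $f=\one_{(y,\infty)}$. Put $\Phi(t)=\sup_xP_tf(x)$. Monotonicity and stationarity give $P_sf(z)\le\bar\pi(y)/\bar\pi(z)$ for all $s\ge0$ and $z>0$.

For $t\le1$, take $z=Dt^{-1/(\alpha-1)}$. By \eqref{hit} we can fix $D\ge1$ so large that $\PP_x(\tau_z>t/2)\le2^{-\gamma-1}$ for all $x\ge z$. Apply the Markov property at $\tau_z\wedge(t/2)$ when $x\ge z$, and monotonicity when $x<z$. This yields
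\[
\Phi(t)\le2^{-\gamma-1}\Phi(t/2)+\frac{\bar\pi(y)}{\bar\pi(z)}\le2^{-\gamma-1}\Phi(t/2)+Ct^{-\gamma}\bar\pi(y).
\]
Multiplying by $t^\gamma$ and taking the supremum gives $\sup_{t\le1}t^\gamma\Phi(t)\le2C\bar\pi(y)$. For $t>1$, part (i) gives
\[
P_tf(x)-\pi(f)\le\|P_{t-1}(x,\cdot)-\pi\|_{TV}\,\Phi(1)\le Ct^{-\gamma}\bar\pi(y).\qedhere
\]
\end{proof}

Downward moves are controlled through the Lamperti coordinate $x^{1-k}$, whose square is the state map of \cite{ns} up to a constant.
\begin{lemma}\label{down}
Let $\Xi=1+\Delta^{-1/2}\sup_{t\le\Delta}|W_t|$. Then
\[
x_1^{1-k}-x_0^{1-k}\le C\big(\Delta x_0^{1-k}+\sqrt\Delta\,\Xi\big).
\]
\end{lemma}
\begin{proof}
The process $Y=\lambda^{1-k}$ has a constant diffusion coefficient. Its drift is at most $C(Y+1/Y)$, because $\mu(x)\ge-Cx$. If $Y_t>Y_0+\sqrt\Delta$ for some $t\le\Delta$, integrate from the last earlier visit to $Y_0+\sqrt\Delta$. On that interval $1/Y\le\Delta^{-1/2}$. In all cases, therefore,
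\[
Y_t\le Y_0+C\sqrt\Delta\,\Xi+C\int_0^tY_s\,ds,\qquad t\le\Delta.
\]
Gronwall's inequality completes the proof.
\end{proof}
\noindent Note that $\Delta^{-\gamma}=u^\alpha$ and $\sqrt\Delta=u^{1-k}$. The two results thus imply
\begin{equation}\label{onestep}
\sup_{x>0}\PP_x(x_1>y)\le C(u/y)^\alpha,\qquad
\sup_{x\ge u}\E_x(u/x_1)^q\le C_q\quad(q>0).
\end{equation}

\subsection{Sample Averages and Spikes}
Put $\bar x=n^{-1}\sum x_{i-1}$, $\bar x'=n^{-1}\sum x_i$, $V=\sum(x_{i-1}-\bar x)^2$ and $G=\sum x_{i-1}x_i-n\bar x\bar x'$. Then $\hat\rho=G/V$ and $\hat c=\bar x'-\hat\rho\bar x$.

\begin{lemma}\label{avg}
Under Assumptions~\ref{a1}--\ref{a2}, the following hold.
\begin{enumerate}[(i)]
\item For bounded $f$, $\Var\big(n^{-1}\sum f(x_{i-1},x_i)\big)\le C\|f\|_\infty^2/T$. For $f\in L^1(\pi)$, $n^{-1}\sum f(x_{i-1})\xrightarrow{p}\pi(f)$.
\item If $f\ge0$ is nondecreasing and equals a positive constant on $[y,\infty)$, then
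\[
\frac{\Var\sum f(x_i)}{(n\pi(f))^2}\le\frac1{n\bar\pi(y)}+\frac Cm .
\]
\item Let $q>\alpha$. Then $\sum_{i=0}^nx_i^q\lesssim_pv^q$, so $\max_{i\le n}x_i\lesssim_pv$. If $\liminf m>0$, there is $L$ such that $\PP_x\big(\sum x_i^q\le\frac12(Lv)^q\big)\ge\frac12$ for all $x>0$ and all large $n$.
\item With probability tending to one, $|\hat\rho|\le2$ and $|\hat c|\le3\lambda_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Proposition~\ref{tail}(i), the covariance at lag $j\ge1$ is at most $C\|f\|_\infty^2e^{-(j-1)\Delta/C}$. Summing gives the variance bound. The second claim follows by truncation.

(ii) We have $\pi(f^2)\le f(y)\pi(f)\le\pi(f)^2/\bar\pi(y)$. By Proposition~\ref{tail}(ii), the covariance at lag $j$ is at most $Cu^\alpha j^{-\gamma}\pi(f)^2$. Now use $\gamma>1$ and $u^\alpha=n/m$.

(iii) For $K\ge1$,
\[
\sum\PP(x_i>Kv)\le CK^{-\alpha},\qquad\sum\E(x_i\wedge Kv)^q\le C_Kv^q .
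\]
By Proposition~\ref{tail}(ii), the same bounds hold under $\PP_x$ with an extra factor $1+C/m$. Both claims follow from Markov's inequality.

(iv) By (i), $\bar x$ and $\bar x'$ tend to $\lambda_*$. Also $V\ge n/C$ with probability tending to one, since positive fractions of the sample lie below $1$ and above $2$. The Cauchy--Schwarz inequality gives
\[
\hat\rho^2\le V^{-1}\sum(x_i-\bar x)^2\le1+(x_n-\bar x)^2/V=1+o_p(1).\qedhere
\]
\end{proof}

\begin{lemma}[Spikes]\label{spikes}
Suppose $m\to\infty$. For each $\eta>0$ there are $D\ge1$ and $c_1>0$ with the following property. For every sequence $y_n$ with $u\le y_n=o(v)$, the set
\[
\mathcal I=\{i:\ u/D\le x_{i-1}\le Du,\ x_i>y_n\}
\]
satisfies
\[
\liminf\PP\Big(\sum_{i\in\mathcal I}x_i^2\ge c_1n\int_{y_n}^vy^{1-\alpha}dy\Big)\ge1-\eta .
\]
\end{lemma}
\begin{proof}
For $\delta\in(0,1)$, take $f(y)=(y\wedge\delta v)^2\one_{\{y>y_n\}}$. Then $\pi(f)\ge C^{-1}\delta^2\int_{y_n}^vy^{1-\alpha}dy$. By Lemma~\ref{avg}(ii), $\sum f(x_i)\ge n\pi(f)/2$ outside an event of probability at most $C\delta^\alpha+o(1)$. Reversibility and \eqref{onestep} give
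\[
\E\big[f(x_1)\one_{\{x_0\notin[u/D,Du]\}}\big]\le\pi(f)\sup_{x\ge u}\PP_x\big(x_1\notin[u/D,Du]\big)\le C\pi(f)/D .
\]
Hence $\sum_{i\notin\mathcal I}f(x_i)\le n\pi(f)/4$ outside an event of probability at most $C/D$. Choose $\delta$ small and $D$ large.
\end{proof}

\begin{remark}[The data always determine $k$]
Let $y=\log T$. Lemma~\ref{avg}(i) and $\bar\pi(y)\sim C_*y^{-\alpha}/\alpha$ show that
\[
\frac12+\frac12\log_2\frac{\#\{i:x_i>y\}}{\#\{i:x_i>2y\}}\xrightarrow{p}k
\]
under Assumptions~\ref{a1}--\ref{a2} alone. The failures described in Section~2 are thus due to the estimators and not to a lack of information.
\end{remark}

\section{Mixed Normality below the Threshold}\label{s4}
In this section $h\to0$. We may assume $T\ge1$ and $h\le1$. Then $\Delta\le h$ and $\Delta/h\to0$. We write $\nabla_ix=x_i-x_{i-1}$ and $\nabla_iW=W_{i\Delta}-W_{(i-1)\Delta}$.

\subsection{The Occupation Measure of the High Excursions}
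Let $s(x)=\int_1^xe^{-\psi(y)}dy$ be the scale function, so that $s(x)/x\to1$ at infinity. The continuous local martingale $N_t=s(\lambda_t)/T$ can be written as $N_t=N_0+B^n_{[N]_t}$, where $B^n$ is a standard Brownian motion.

For a Brownian path $B$ with local times $\mathsf L_r^z(B)$, define
\[
\theta(B)=\inf\{r:\mathsf L_r^0(B)>\ell_0\},\qquad\ell_z(B)=\mathsf L^z_{\theta(B)}(B),\quad z\ge0.
\]
By Theorem~\ref{tools}(i), $\ell(B^n)$ has the law of $\ell$ for every $n$. Set
\[
\nu_n(f)=\frac{\sigma^2\Delta}{T^2}\sum x_{i-1}^{2k}f(x_{i-1}/T).
\]
Step 1 of the next proof is the classical local-time argument for nonintegrable functionals; compare \cite{kp}.

\begin{lemma}\label{occ}
We have $\sup_{t\le T}\lambda_t\lesssim_pT$. For every $f$ that is locally integrable on $[0,\infty)$,
\[
\nu_n(f)=\int_0^\infty f(z)\,\ell_z(B^n)\,dz+o_p(1).
\]
\end{lemma}
\begin{proof}
\step{Step 1 (Continuous time).}
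By the ergodic theorem and \eqref{density},
\[
T^{-1}\int_0^T\one_{\{1\le\lambda_t\le2\}}\,d[s(\lambda)]_t\to\ell_0\,s(2).
\]
By the occupation formula, this says that the average of $\mathsf L^{z-N_0}_{[N]_T}(B^n)$ over $z\in[0,s(2)/T]$ tends to $\ell_0$. Now $N_0\to0$, and Brownian local time is jointly continuous and increasing in time. Its inverse is almost surely continuous at $\ell_0$. Therefore $[N]_T=\theta(B^n)+o_p(1)$. In particular $\sup_{t\le T}N_t=O_p(1)$, which gives the first claim.

Let $f\in C_c^1(0,\infty)$, and put $f_T(z)=f(s^{-1}(Tz)/T)\,e^{2\psi(s^{-1}(Tz))}$. Then $f_T\to f\one_{(0,\infty)}$ uniformly on $\mathbb R$. Hence
\[
T^{-2}\int_0^Tf(\lambda_t/T)\,d[\lambda]_t=\int_0^{[N]_T}f_T(N_0+B_r^n)\,dr=\int_0^\infty f(z)\ell_z(B^n)\,dz+o_p(1).
\]

\step{Step 2 (Riemann sums).}
For the same $f$, put $g(x)=x^{2k}f(x/T)$. Then $\int(g')^2dx\le CT^{4k-1}$ and $\pi(g\ne0)\le CT^{1-2k}$. By \eqref{dirichlet} and the Cauchy--Schwarz inequality,
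\[
\E\Big|\nu_n(f)-T^{-2}\int_0^Tf(\lambda_t/T)\,d[\lambda]_t\Big|
\le\frac{\sigma^2}T\sup_{t\le\Delta}\E|g(\lambda_t)-g(\lambda_0)|\le\frac CT\sqrt{\Delta T^{2k}}=C\sqrt h .
\]

\step{Step 3 (General $f$).}
By \eqref{density}, $\E\nu_n(|f|)\le C\int|f|\,dz$, and $\E\ell_z=\ell_0$. The claim thus extends to integrable $f$ by density. It extends to locally integrable $f$ because the right endpoints of the supports of $\nu_n$ and $\ell(B^n)$ are $O_p(1)$.
\end{proof}

\subsection{Negligibility of the Euler Error and of the Fitted Drift}
\begin{lemma}\label{rem}
Let $\varrho_i=\varepsilon_i^2-\sigma^2x_{i-1}^{2k}(\nabla_iW)^2$. Then
\[
\sum x_{i-1}^p\varrho_i=o_p\big(\sqrt h\,T^{2+p}\big)\quad(p=0,1),\qquad\sum\varrho_i^2=O_p(h^2T^4).
\]
\end{lemma}
\begin{proof}
We prove both bounds separately for
\[
d_i=(\nabla_ix)^2-\sigma^2x_{i-1}^{2k}(\nabla_iW)^2\qquad\text{and}\qquad d_i'=\varepsilon_i^2-(\nabla_ix)^2 .
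\]
By Lemma~\ref{occ} it suffices to work on $\Omega_K=\{\sup_{t\le T}\lambda_t\le KT\}$ for fixed $K\ge1$. Constants may depend on $K$.

\step{Step 1 (The Euler error).}
Choose a nondecreasing function $\vartheta$, smooth on $(0,\infty)$, equal to $z^k$ on $[0,1]$ and constant on $[2,\infty)$. Put $\varsigma(x)=\sigma(KT)^k\vartheta(x/(KT))$. Then
\[
\Delta\|\varsigma'\|_\infty^2+\Delta\|(\varsigma^2)''\|_\infty\le Ch .
\]
On the $i$th sampling interval, let $\xi$ solve $d\xi=\mu(\xi)dt+\varsigma(\xi)dW$ from $x=x_{i-1}\le KT$. On $\Omega_K$ it coincides with $\lambda$. Condition on the past at time $(i-1)\Delta$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{local}
\big\|\sup_t|\xi_t-x|\big\|_4\le C\sqrt\Delta\,(1+x)^k\le C\sqrt h\,(1+x).
\end{equation}
Using the Lipschitz bound on $\varsigma$ once more,
\[
\|\xi_{i\Delta}-x-\varsigma(x)\nabla_iW\|_4\le C\sqrt{h\Delta}\,(1+x)^k.
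\]
Let $\tilde d_i=(\xi_{i\Delta}-x)^2-\varsigma(x)^2(\nabla_iW)^2$ if $x\le KT$, and $\tilde d_i=0$ otherwise. The last two displays give $\|\tilde d_i\|_2\le C\sqrt h\,\Delta(1+x)^{2k}$. By It\^o's formula, the conditional mean of $\tilde d_i$ is
\[
\int_{(i-1)\Delta}^{i\Delta}\E\big[2(\xi_t-x)\mu(\xi_t)+\varsigma^2(\xi_t)-\varsigma^2(x)\big]\,dt .
\]
Expand $\varsigma^2$ to second order at $x$, and use \eqref{local} together with $|\E(\xi_t-x)|\le C\Delta(1+x)$. The conditional mean is then at most $C(\sqrt\Delta+h)\Delta(1+x)^{2k}$ in absolute value.

For $q>\alpha$ we have $\E[(1+x_0)^q\one_{\{x_0\le KT\}}]\le CT^{q-\alpha}$. So the predictable part of $\sum x_{i-1}^p\tilde d_i$ has $L^1$ norm at most $C(\sqrt\Delta+h)T^{2+p}=o(\sqrt h\,T^{2+p})$. Furthermore,
\[
\E\sum x_{i-1}^{2p}\tilde d_i^{\,2}\le Ch\Delta T^{2k+2p+2}=Ch^2T^{4+2p}.
\]
This bounds the martingale part, and for $p=0$ it bounds the sum of squares.

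\step{Step 2 (The fitted drift).}
Applying \eqref{dirichlet} to $x\wedge KT$ gives $\sum(\nabla_ix)^2\lesssim_pT^2$. Expanding $x_i^{j+1}-x_{i-1}^{j+1}$ and summing, we obtain
\begin{equation}\label{tele}
\sum x_{i-1}^j\nabla_ix=O_p(T^{j+1}),\qquad j=0,1,2.
\end{equation}
For fixed $\eta>0$, with probability tending to one,
\[
V\ge\frac14\sum x_{i-1}^2\one_{\{x_{i-1}\ge\eta T\}}=\frac{T^2}{4\sigma^2h}\,\nu_n\big(z^{2-2k}\one_{\{z\ge\eta\}}\big).
\]
Since $\ell$ is positive near zero, Lemma~\ref{occ} with small $\eta$ yields $V\gtrsim_pT^2/h$.

Write $\varepsilon_i=\nabla_ix+e_i$, where
\[
e_i=(1-\hat\rho)(x_{i-1}-\bar x)-\frac{x_n-x_0}n,\qquad
(1-\hat\rho)V=-\sum(x_{i-1}-\bar x)\nabla_ix=O_p(T^2).
\]
Thus $e_i$ is an affine function of $x_{i-1}$ with both coefficients $O_p(h)$, and $\sum e_i^2=O_p(hT^2)$. By \eqref{tele},
\[
\sum x_{i-1}^pd_i'=\sum x_{i-1}^pe_i^2+2\sum x_{i-1}^pe_i\nabla_ix=O_p(hT^{2+p}).
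\]
Finally, $\sum\varepsilon_i^2\le\sum(\nabla_ix)^2$ by least squares. Hence $\sum(d_i')^2\le4\max e_i^2\sum(\nabla_ix)^2=O_p(h^2T^4)$.
\end{proof}

\subsection{The Martingale Term and the Proof of Theorem~\ref{t2}}
For a locally bounded function $\phi$ on $[0,\infty)$, define
\[
w_i=\frac{\sigma^2x_{i-1}^{2k}\phi(x_{i-1}/T)}{T^2\sqrt h},\qquad
U_n(\phi)=\sum w_i\big((\nabla_iW)^2-\Delta\big),
\]
and put $\Sigma_\phi(B)=2\sigma^2\int_0^\infty z^{2k}\phi(z)^2\ell_z(B)\,dz$.

\begin{lemma}\label{clt}
We have $\sum w_i^2((\nabla_iW)^2-\Delta)^2=\Sigma_\phi(B^n)+o_p(1)$. For every measurable $\mathbb R^d$-valued functional $\Psi$,
\[
\big(\Psi(B^n),U_n(\phi)\big)\xrightarrow{d}\big(\Psi(B),\Sigma_\phi(B)^{1/2}Z\big),
\]
where $Z$ is standard normal and independent of the Brownian motion $B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{occ} we may take $\phi$ to have bounded support. Both $\E U_n(\phi)^2$ and the mean of the sum of squares are at most $C\int z^{2k}\phi^2dz$. By approximation, we may therefore assume that $\phi$ vanishes outside some interval $[\eta,K]$ with $\eta>0$.

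Call $i$ active if $x_{i-1}\in[\eta T,KT]$. The expected number of active indices is at most $CnT^{-\alpha}=C/h$, and $\Delta|w_i|\le C\sqrt h$. Let $\mathcal M$ be the martingale started at zero with
\[
d\mathcal M_t=2w_i(W_t-W_{(i-1)\Delta})\,dW_t\quad\text{on the $i$th interval}.
\]
Then $\mathcal M_T=U_n(\phi)$. After time $T$, continue $\mathcal M$ by an independent Brownian motion.

\step{Step 1 (The bracket).}
Both $[\mathcal M]_T$ and the sum of squares in the statement are sums whose $i$th term has conditional mean $2\Delta^2w_i^2$ and conditional variance at most $C\Delta^4w_i^4$. Each therefore equals
\[
2\Delta^2\sum w_i^2+O_p(\sqrt h)=2\sigma^2\nu_n(z^{2k}\phi^2)+o_p(1)=\Sigma_\phi(B^n)+o_p(1).
\]

\step{Step 2 (The cross bracket).}
Put $\Gamma(x)=\sigma x^ke^{-\psi(x)}/T$. On the $i$th interval,
\[
d[\mathcal M,N]_t=2w_i(W_t-W_{(i-1)\Delta})\Gamma(\lambda_t)\,dt .
\]
For active $i$ we have $|w_i|\Gamma(x_{i-1})\Delta^{3/2}\le Ch$. First replace $\Gamma(\lambda_t)$ by $\Gamma(x_{i-1})$. The resulting process has expected total variation $O(1)$. Its increments over the sampling intervals are martingale differences, and the squares of its variations over these intervals have expected sum $O(h)$. By Doob's inequality, its supremum is $O_p(\sqrt h)$.

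By \eqref{local}, the truncated process $\xi$ moves by more than $\delta T$ on a given active interval with conditional probability at most $Ch^2\delta^{-4}$. A union bound, together with localization as in Lemma~\ref{rem}, shows that $\Gamma(\lambda_t)/\Gamma(x_{i-1})\to1$ in probability, uniformly over the active intervals. The replacement thus costs $o_p(1)$, and $\sup_t|[\mathcal M,N]_t|\xrightarrow{p}0$.

\step{Step 3 (Conclusion).}
Write $\mathcal M=\tilde B^n_{[\mathcal M]}$. By Theorem~\ref{tools}(ii), $(B^n,\tilde B^n)$ converges to a pair of independent Brownian motions. The law of $B^n$ does not depend on $n$, so Lusin's theorem lets us adjoin $\Psi(B^n)$ and $\Sigma_\phi(B^n)$ to this convergence. Step 1 then gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\step{Step 1 (Linearization).}
Put $\delta_n=\hat k_n-k$, $\bar z_n=\nu_n(z)/\nu_n(1)$ and $J_n=\nu_n((z-\bar z_n)\log z)$. By Lemma~\ref{occ}, $J_n$ converges in law to
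\[
\int_0^\infty(z-\bar z)(\log z-\log\bar z)\,\ell_z\,dz>0.
\]
Lemma~\ref{rem} gives $Q(p)/T^{2+p}=\nu_n(z^p)+\sqrt h\,U_n(z^p)+o_p(\sqrt h)$ for $p=0,1$. Let $\Lambda_n(\delta)=\log\nu_n(z^{1+2\delta})-\log\nu_n(z^{2\delta})$. Then \eqref{equation} becomes
\[
\Lambda_n(\delta_n)-\Lambda_n(0)=\sqrt h\,\frac{U_n(z)-\bar z_nU_n(1)}{\nu_n(z)}+o_p(\sqrt h).
\]
The function $\Lambda_n$ is increasing, and $\Lambda_n'(0)=2J_n/\nu_n(z)$. For exponents $q\in[-\frac14,\frac54]$,
\[
z^2\wedge z^{-1}\le z^q\le z^q(1+\log^2z)\le C(z^{-1/2}+z^2).
\]
Lemma~\ref{occ} therefore gives $\sup_{|\delta|\le1/8}|\Lambda_n''(\delta)|=O_p(1)$. It follows that $\delta_n=O_p(\sqrt h)$ and
\begin{equation}\label{expansion}
\frac{\delta_n}{\sqrt h}=\frac{U_n(z)-\bar z_nU_n(1)}{2J_n}+o_p(1).
\end{equation}
Apply Lemma~\ref{clt} to all affine $\phi$. Jointly with functionals of $B^n$, the pair $(U_n(1),U_n(z))$ has a limit that is centered Gaussian given $B$, with quadratic form $\phi\mapsto\Sigma_\phi(B)$. Together with \eqref{expansion} and Lemma~\ref{occ}, this proves the first assertion, jointly with functionals of $B^n$.

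\step{Step 2 (The standard error).}
The variance equation with $p=0$ gives
\[
\omega_n:=\frac{\hat\sigma^2T^{2\delta_n}}{\sigma^2}=\frac{Q(0)}{T^2\nu_n(z^{2\delta_n})}\xrightarrow{p}1.
\]
Also $r_n/T=\bar z_n+o_p(1)$. By \eqref{equation}, we may replace $\log x_{i-1}$ by $\log(x_{i-1}/T)$ in the denominator of $\mathrm{se}_n$. That denominator is thus $2T^3(J_n+o_p(1))$. For the numerator, write
\[
\varepsilon_i^2-\hat\sigma^2\Delta x_{i-1}^{2\hat k_n}
=\sigma^2x_{i-1}^{2k}\big((\nabla_iW)^2-\Delta\big)+\varrho_i+\sigma^2\Delta x_{i-1}^{2k}\big(1-\omega_n(x_{i-1}/T)^{2\delta_n}\big).
\]
The squares of the second term sum to $O_p(h^2T^4)$. Those of the third term sum to
\[
\sigma^2hT^4\,\nu_n\big(z^{2k}(1-\omega_nz^{2\delta_n})^2\big)=o_p(hT^4).
\]
Moreover $\max|x_{i-1}-r_n|\lesssim_pT$. Lemma~\ref{clt} with $\phi=1,\sqrt z,z$ now shows that the squared numerator is
\[
hT^6\big\{2\sigma^2\nu_n(z^{2k}(z-\bar z_n)^2)+o_p(1)\big\}.
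\]
Hence $\mathrm{se}_n^2/h$ equals $\mathcal V$ evaluated at $\ell(B^n)$, up to $o_p(1)$. The second assertion follows.
\end{proof}

\section{Inconsistency at and above the Threshold}\label{s5}
\subsection{The Effect of a Single Spike}
\begin{proof}[Proof of Theorem~\ref{t1}]
Theorem~\ref{t2} gives consistency when $h\to0$. The converse follows from the last assertion, applied along a subsequence. So assume $\liminf m>0$, fix $\kappa>k-\frac12$, and put $q=2\kappa>\alpha$.

Take $L$ from Lemma~\ref{avg}(iii) and let $\eta\in(0,\frac13)$. The events
\[
E_j=\Big\{x_j>Lv/\eta,\quad\sum_{0\le i\le n,\ i\ne j}x_i^q\le(Lv)^q\Big\},\qquad1\le j\le n-1,
\]
are disjoint. Given $x_j$, the future and the reversed past are independent copies of the chain started at $x_j$. Hence $\PP(E_j)\ge\bar\pi(Lv/\eta)/4$, and $\liminf\PP(\bigcup_jE_j)>0$.

Work on $E_j$ and on the event of Lemma~\ref{avg}(iv), with $n$ so large that $3\lambda_*\le Lv$. Then $|\hat c|$ and all the other observations are at most $\eta x_j$. So $\varepsilon_j\ge(1-3\eta)x_j$ and $|\varepsilon_{j+1}|\le(2+2\eta)x_j$. It follows that
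\[
\frac{r_n}{x_j}\le\eta+\frac{(2+2\eta)^2}{(2+2\eta)^2+(1-3\eta)^2},\qquad
\frac{R_n(\kappa)}{x_j}\ge\frac1{1+\eta^q}.
\]
As $\eta\to0$, these bounds tend to $\frac45$ and $1$. For small $\eta$ we therefore have $r_n<R_n(\kappa)$, that is, $\hat k_n<\kappa$.
\end{proof}

\subsection{The Order of the Least-Squares Slope}
For the rest of this section $m\to\infty$, or equivalently $v/u\to\infty$. Lemma~\ref{avg}(ii) with $f=\one_{[\delta v,\infty)}$ gives
\begin{equation}\label{max}
\PP\Big(\max_{0\le i<n}x_i<\delta v\Big)\le C\delta^\alpha+o(1).
\end{equation}
Combined with Lemma~\ref{avg}(i) and (iii), this shows that $S(q)\asymp_pv^{\max(q,\alpha)}$ for $q\ne\alpha$. Consequently
\begin{equation}\label{Rorder}
R_n(\kappa)\asymp_p\begin{cases}1,&\kappa<k-1,\\ v^{2(\kappa-k+1)},&k-1<\kappa<k-\frac12,\\ v,&\kappa>k-\frac12.\end{cases}
\end{equation}

\begin{lemma}\label{slope}
If $\alpha<2$, then $|\hat\rho|\asymp_p(u/v)^{2-\alpha}$. If $\alpha\ge2$, then $1/\log n\lesssim_p|\hat\rho|\lesssim_p1$.
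\end{lemma}
\begin{proof}
\step{Step 1 ($G\gtrsim_pn$).}
Let $\phi_K(x)=x\wedge K$. For $K\ge1$, both $\phi_1$ and $\phi_K-\phi_1$ are nondecreasing. By Lemma~\ref{basic}(ii)--(iii),
\[
\Cov(\phi_K(x_0),\phi_K(x_1))\ge\Cov(\phi_1(\lambda_0),\phi_1(\lambda_\Delta))\ge\Cov(\phi_1(\lambda_0),\phi_1(\lambda_1))=:c_0>0 .
\]
Lemma~\ref{avg}(i) then gives $G/n\ge c_0+\pi(\phi_K)^2-\lambda_*^2-o_p(1)$. Taking $K$ large, we get $G\ge c_0n/2$ with probability tending to one.

If $\alpha\ge2$, truncation at multiples of $v$ gives $V\le S(2)\lesssim_pn\log n$. With Lemma~\ref{avg}(iv), this proves the second claim.

\step{Step 2 (The case $\alpha<2$).}
Here $V\asymp_pv^2$, so we must show that $G\asymp_pnu^{2-\alpha}$. By \eqref{onestep}, $\sup_x\E_xx_1\le Cu$. Reversibility gives
\[
\E x_0x_1\le\pi(\phi_u^2)+2\E\big[x_0x_1\one_{\{x_0>u\}}\big]\le Cu^{2-\alpha},
\]
which proves the upper bound.

For the lower bound, pass to a subsequence. If $u$ is bounded, Step 1 applies. If $u\to\infty$, fix $\delta\in(0,1)$ and put $\phi=\phi_{\delta u}$. Then
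\[
2\sum x_{i-1}x_i\ge\sum\phi(x_i)^2-\sum\big(\phi(x_i)-\phi(x_{i-1})\big)^2 .
\]
By Lemma~\ref{avg}(ii), the first sum exceeds $C^{-1}n(\delta u)^{2-\alpha}$ with probability tending to one. By \eqref{dirichlet}, the second has mean at most $Cn\Delta\delta u=Cn\delta u^{2-\alpha}$. So it is less than half of the first, outside an event of probability at most $C\delta^{\alpha-1}+o(1)$. Since $n\bar x\bar x'=O_p(n)$ is negligible and $\delta$ is arbitrary, the lower bound follows.
\end{proof}

\subsection{The Order of the Residual Sums and the Proof of Theorem~\ref{t3}}
Put $H_p=\int_u^vy^{p-1-\alpha}dy$. Since $v/u\to\infty$, for fixed $K\ge1$ and large $n$ we have
\begin{equation}\label{H}
u^{p-\alpha}+v^{p-\alpha}\le CH_p,\qquad\E\big[(x_0\wedge Kv)^p\one_{\{x_0>u\}}\big]\le C_KH_p,\qquad p=2,3.
\end{equation}

\begin{proposition}\label{resid}
We have $Q(0)\asymp_pnH_2$ and
\[
unH_2+\hat\rho^2v^3\lesssim_pQ(1)\lesssim_punH_2+\hat\rho^2nH_3 .
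\]
\end{proposition}
\begin{proof}
We work on the event of Lemma~\ref{avg}(iv).

\step{Step 1 (Upper bounds).}
By Lemma~\ref{avg}(iii), we may assume that all observations are at most $Kv$. Least squares gives $Q(0)\le\sum(x_i-x_{i-1})^2$. Also
\[
|x_i-x_{i-1}|\le|\phi_u(x_i)-\phi_u(x_{i-1})|+x_i\one_{\{x_i>u\}}+x_{i-1}\one_{\{x_{i-1}>u\}} .
\]
By \eqref{dirichlet}, the first term has second moment at most $C\Delta u=Cu^{2-\alpha}$. With \eqref{H}, this gives $Q(0)\lesssim_pnH_2$. Next,
\[
Q(1)\le uQ(0)+C\sum x_{i-1}\one_{\{x_{i-1}>u\}}\big(1+x_i^2+\hat\rho^2x_{i-1}^2\big).
\]
By \eqref{onestep} and \eqref{H}, $\sup_x\E_x[1+(x_1\wedge Kv)^2]\le C_Ku^\alpha H_2$. Moreover $\E[x_0\one_{\{x_0>u\}}]\le Cu^{1-\alpha}$. The terms without $\hat\rho$ therefore contribute $O_p(unH_2)$. By \eqref{H}, the remaining term contributes $\hat\rho^2O_p(nH_3)$.

\step{Step 2 (Increments into spikes).}
Apply Lemma~\ref{spikes} with $y_n=(4D+6\lambda_*)u$. For $i\in\mathcal I$ we have $\varepsilon_i\ge x_i/2$ and $x_{i-1}\ge u/D$. Since $\int_{y_n}^vy^{1-\alpha}dy\asymp H_2$, we obtain $Q(0)\gtrsim_pnH_2$ and $Q(1)\gtrsim_punH_2$.

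\step{Step 3 (The increment after a spike).}
Let $j$ be the first index with $x_j\ge\delta v$. By \eqref{max}, $j<n$ outside an event of probability at most $C\delta^\alpha+o(1)$. The strong Markov property and \eqref{onestep} give $x_{j+1}\lesssim_pu$. On $\{j<n\}$ we have $|\hat\rho|x_j\le|\varepsilon_{j+1}|+x_{j+1}+|\hat c|$, and therefore
\[
\hat\rho^2(\delta v)^3\le\hat\rho^2x_j^3\le2Q(1)+O_p(u^2v).
\]
Finally $u^2v\le uv^2\le CunH_2\lesssim_pQ(1)$, by \eqref{H} and Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Proposition~\ref{resid} gives
\[
u+\hat\rho^2v^{3-\alpha}/H_2\lesssim_pr_n\lesssim_pu+\hat\rho^2H_3/H_2 .
\]
Evaluating $H_2$ and $H_3$ and inserting Lemma~\ref{slope}, we find the following orders in probability for $r_n$.
\[
\begin{array}{lll}
\text{range}&\text{lower bound}&\text{upper bound}\\[3pt]
\alpha<2&u+v(u/v)^{4-2\alpha}&u+v(u/v)^{4-2\alpha}\\
\alpha=2&v/\log^3n&u+v/\log(v/u)\\
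2<\alpha<3\qquad&v(u/v)^{\alpha-2}/\log^2n\qquad&v(u/v)^{\alpha-2}\\
\alpha\ge3&u&u\log(v/u)
\end{array}
\]
Note that $\chi(k)=\min\{1,\max(4-2\alpha,\alpha-2)\}$. In every case, then,
\begin{equation}\label{rorder}
u\lesssim_pr_n=o_p(v),\qquad
\frac{\log r_n}{\log v}=1-\chi(k)\frac{\log m}{\log n}+o_p(1)=2(k_n^*-k+1)+o_p(1).
\end{equation}
Pass to a subsequence on which $k_n^*\to k^*\in[k-1,k-\frac12]$, and let $\kappa\notin\{k-1,k-\frac12\}$. We compare \eqref{rorder} with \eqref{Rorder}.

If $\kappa>k^*$, then $r_n/R_n(\kappa)\xrightarrow{p}0$. This follows from the exponents when $\kappa<k-\frac12$, and from $r_n=o_p(v)$ otherwise. Thus $\PP(\hat k_n<\kappa)\to1$, which proves the upper bound.

If $k-1<\kappa<k^*$, the exponents give $\PP(\hat k_n>\kappa)\to1$. If $\kappa<k-1$, the same conclusion holds provided $r_n\to\infty$ in probability. When $\Delta\to0$, this follows from $r_n\gtrsim_pu$. When $\frac54<k<2$, it follows from \eqref{rorder} because $\chi(k)<1$ and $m\le n$.
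\end{proof}

\section{Probability Limit of the Gaussian Estimator}\label{s6}
\begin{proof}[Proof of Theorem~\ref{t4}]
Here $u\to\infty$ and $u^{2\kappa_n}=A_n/\Delta$. Put $\zeta_i=(x_i-x_{i-1})/\sqrt\Delta$, and reparametrize by $c=\sqrt\Delta\beta_0$ and $\rho=1+\sqrt\Delta\beta_1$. The criterion in \eqref{gauss} becomes
\[
F_n(\kappa,\beta)=\frac1n\sum(\zeta_i-\beta_0-\beta_1x_{i-1})^2(x_{i-1}/g_n)^{-2\kappa}.
\]
By Lemma~\ref{avg}(i), $g_n\xrightarrow{p}g=\exp\E\log\lambda_0$. Define $F(\kappa)=\sigma^2g^{2\kappa}\E\lambda_0^{2k-2\kappa}$. This function is infinite for $\kappa\le\frac12$ and strictly log-convex on $(\frac12,\infty)$, with its minimum at $k$.

\step{Step 1 (Lower bound from the bulk).}
As $\Delta\to0$, the pair $(x_0,\zeta_1)$ converges in law to $(\lambda_0,\sigma\lambda_0^kZ)$, with $Z$ an independent standard normal variable. For $L>1$, keep in $F_n$ only the terms with $(x_{i-1},\zeta_i)\in[1/L,L]\times[-L,L]$. The result is a quadratic polynomial in $\beta$.

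By Lemma~\ref{avg}(i) and equicontinuity, its coefficients converge in probability, uniformly in $\kappa\in[0,\bar k]$. In the limit the linear part vanishes, by the symmetry of $Z$, and the quadratic part is positive definite. Hence there is $c_L>0$ such that
\begin{equation}\label{bulk}
F_n(\kappa,\beta)\ge F^L(\kappa)+c_L|\beta|^2-o_p(1)\qquad\text{uniformly in }(\kappa,\beta).
\end{equation}
Here $F^L\ge0$ is continuous, and $F^L\uparrow F$ as $L\to\infty$.

\step{Step 2 (Upper bound).}
We show that, for fixed $\kappa\ge k$,
\begin{equation}\label{upper}
F_n(\kappa,0)=F(\kappa)+o_p(1)+O_p\big(u^{2(\kappa_n-\kappa)}\big).
\end{equation}
Bound $x_0^{-2\kappa}$ by $(x_0\wedge x_1)^{-2\kappa}$. Reversibility then lets us assume $x_1\le x_0$, at the cost of a factor $2$. By \eqref{onestep},
\[
\E\big[\zeta_1^2x_0^{-2\kappa}\one_{\{u<x_0\vee x_1\le Kv\}}\big]
\le\frac2\Delta\E\big[x_0^2x_1^{-2\kappa}\one_{\{u<x_0\le Kv\}}\big]\le\frac{C_KA_n}{\Delta u^{2\kappa}}=C_Ku^{2(\kappa_n-\kappa)}.
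\]
With Lemma~\ref{avg}(iii), this handles the terms in which $x_{i-1}\vee x_i>u$.

On $\{x_1\le x_0\le u\}$, Lemma~\ref{down} gives
\[
0\le(x_0/x_1)^{k-1}-1\le C\big(\Delta+\sqrt\Delta\,x_0^{k-1}\Xi\big)\le C\Xi .
\]
Since $1-x_1/x_0\le((x_0/x_1)^{k-1}-1)/(k-1)$, on this event
\[
\zeta_1^2x_1^{-2\kappa}\le C\big(x_0^{2-2\kappa}+x_0^{2k-2\kappa}\big)\,\Xi^{2+2\kappa/(k-1)}.
\]
The right side is integrable, and its law does not depend on $n$. So the variables $\zeta_1^2x_0^{-2\kappa}\one_{\{x_0\vee x_1\le u\}}$ are uniformly integrable. By truncation and Lemma~\ref{avg}(i), the corresponding sample average tends to $\sigma^2\E\lambda_0^{2k-2\kappa}$. This proves \eqref{upper}.

\step{Step 3 (Lower bound from the spikes).}
Suppose that $\kappa_n\ge k$ for all large $n$, that is, $A_n\ge u^2$. Then $k\le\frac32$ and $u\le A_n=o(v)$, so $m\to\infty$. We claim that
\begin{equation}\label{lower}
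1+F_n(\kappa,\beta)\gtrsim_pu^{2(\kappa_n-\kappa)}\qquad\text{uniformly in }(\kappa,\beta).
\end{equation}
If $|\beta|\ge u^{\kappa_n}$, this follows from \eqref{bulk}. Otherwise $\sqrt\Delta|\beta|\le\sqrt{A_n}$. Apply Lemma~\ref{spikes} with $y_n=6DA_n$, for which $\int_{y_n}^vy^{1-\alpha}dy\asymp A_n$. For $i\in\mathcal I$,
\[
|c+\rho x_{i-1}|\le3Du\sqrt{A_n}\le3DA_n\le x_i/2 .
\]
Therefore
\[
F_n(\kappa,\beta)\ge\frac{(Du/g_n)^{-2\kappa}}{4T}\sum_{i\in\mathcal I}x_i^2\gtrsim_p\frac{A_n}{\Delta u^{2\kappa}},
\]
which proves \eqref{lower}.

\step{Step 4 (Location of the minimizer).}
Pass to a subsequence on which $\max(k,\kappa_n)\to\kappa^\circ\in[k,\infty]$.

Suppose first that $\kappa^\circ<\bar k$. Letting $\kappa\downarrow\kappa^\circ$ in \eqref{upper} gives $\min F_n\le F(\kappa^\circ)+o_p(1)$. Let $\mathcal K\subset[0,\bar k]$ be a compact set on which $F>F(\kappa^\circ)$. By compactness, $\min_{\mathcal K}F^L>F(\kappa^\circ)$ for some $L$, so \eqref{bulk} gives $\PP(\tilde k_n\in\mathcal K)\to0$. This proves consistency when $\kappa^\circ=k$. It also proves $\tilde k_n\le\min(\kappa^\circ,\bar k)+o_p(1)$, a bound that is trivial when $\kappa^\circ\ge\bar k$.

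Finally let $\kappa^\circ>k$. Apply \eqref{lower} at the minimizer and \eqref{upper} at $\bar k$ to get
\[
u^{2(\kappa_n-\tilde k_n)}\lesssim_p1+u^{2(\kappa_n-\bar k)}.
\]
Since $u\to\infty$, it follows that $\tilde k_n\ge\min(\kappa_n,\bar k)-o_p(1)$.
\end{proof}

\appendix
\section{Preliminaries: Standard Facts on Diffusions and Brownian Motion}\label{app}
\begin{lemma}\label{basic}
The equation in Assumption~\ref{a1} has the following properties.
\begin{enumerate}[(i)]
\item \textbf{Ergodicity and tails.} From each $x>0$ it has a unique strong solution, which stays in $(0,\infty)$, and $P_t(x,\cdot)\to\pi$ in total variation. We have $p_\infty(x)\le Cx^{-2k}$ for all $x>0$, and $p_\infty(x)\sim C_*x^{-2k}$ at infinity. The moment $\E\lambda_0^q$, $q\in\mathbb R$, is finite exactly when $q<\alpha$.
\item \textbf{Monotonicity.} $P_t$ preserves nondecreasing functions. For bounded nondecreasing $f$ and $g$, $\Cov(f(\lambda_0),g(\lambda_t))\ge0$.
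\item \textbf{Reversibility.} The stationary process is reversible. For nonconstant $f\in L^2(\pi)$, the function $t\mapsto\Cov(f(\lambda_0),f(\lambda_t))$ is positive and nonincreasing. For bounded Lipschitz $f$,
\begin{equation}\label{dirichlet}
\E\big(f(\lambda_t)-f(\lambda_0)\big)^2\le Ct\int_0^\infty f'(x)^2\,dx .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi(\infty)=0$, and $\psi(x)\le-x^{1-2k}/C$ near zero. So the scale function maps $(0,\infty)$ onto $\mathbb R$, and the speed measure is finite. This gives (i); see \cite[Theorem V.54.5]{rw} for the convergence in total variation.

Solutions driven by the same noise cannot cross, so $P_t$ preserves monotonicity. The covariance in (ii) is that of the two nondecreasing functions $f$ and $P_tg$ under $\pi$, and is therefore nonnegative.

A scalar diffusion is symmetric with respect to its speed measure. The spectral theorem gives the statement on covariances in (iii). It also bounds the left side of \eqref{dirichlet} by the Dirichlet form:
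\[
2\langle f,f-P_tf\rangle_\pi\le t\int_0^\infty\sigma^2x^{2k}f'(x)^2p_\infty(x)\,dx.
\]
Since $x^{2k}p_\infty(x)$ is bounded, \eqref{dirichlet} follows.
\end{proof}

\begin{theorem}\label{tools}
\begin{enumerate}[(i)]
\item \textbf{Ray--Knight theorem} \cite[Theorem XI.2.3]{ry}. Stop a standard Brownian motion when its local time at zero first exceeds $\ell_0$. Its local times at the levels $z\ge0$ then form a squared Bessel process of dimension $0$ started at $\ell_0$.
\item \textbf{Asymptotic Knight theorem} \cite[Theorem XIII.2.3]{ry}. For each $n$, let $M^n$ and $N^n$ be continuous local martingales in a common filtration, started at zero, with $[M^n]_\infty=[N^n]_\infty=\infty$. If $\sup_t|[M^n,N^n]_t|\to0$ in probability, then their Dambis--Dubins--Schwarz Brownian motions converge jointly in law to two independent Brownian motions.
\end{enumerate}
\end{theorem}

\end{document}
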